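# Three covariance equations on boxes characterize the independence of $n$ real random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real random variables $X_1,\dots,X_n$ are known to be independent exactly when all their $\binom n2$ covariances vanish conditionally on every box. We determine how far this number can be lowered when the covariances are replaced by fixed linear combinations of them. For arbitrary laws the least number of equations is $\min(n-1,3)$, and for laws with a joint density it is one. The key step shows that a linear system characterizes independence on boxes as soon as it does so for two-point laws. For two random vectors in $\mathbb R^p$ and $\mathbb R^q$, the least number is the smallest $k$ admitting a nonsingular bilinear map $\mathbb R^p\times\mathbb R^q\to\mathbb R^k$. Orthants behave differently: for square-integrable laws, two vectors need all $pq$ equations, and $n$ real variables need at least $n-1$.

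## 1 Introduction

Zero correlation is far weaker than independence, but the gap closes when it is required to survive truncation. Jaworski, Jelito and Pitera [4] proved that $X_1,\dots,X_n$ are independent if their conditional correlation matrix is the identity on every box. They assumed an absolutely continuous law with full support and a continuous copula density. Tarłowski [8] removed all assumptions on the law. He also showed that orthants may replace boxes for square-integrable variables, and that small rectangles suffice for two variables whose joint support is a product of intervals.

These criteria impose $\binom n2$ equations on each conditioning set. We ask how many linear equations in the conditional covariances are really needed, the same equations being used on every set. The answer is bounded in $n$. Fix distinct reals $t_1,\dots,t_n$, and put $S=\sum X_i$ and $T=\sum t_iX_i$. We prove that arbitrary real random variables $X_1,\dots,X_n$ are mutually independent if and only if
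$$
\operatorname{var}_B S=\sum_i\operatorname{var}_B X_i,\qquad
\operatorname{cov}_B(S,T)=\sum_i t_i\operatorname{var}_B X_i,\qquad
\operatorname{var}_B T=\sum_i t_i^2\operatorname{var}_B X_i \tag{1}
$$
on every box $B$ of positive probability. This is a converse to Bienaymé's formula. For $n\ge4$, no two linear equations have this property.

The table lists the least numbers of equations that we obtain. Here $p\#q\le p+q-1$ is the smallest $k$ for which a bilinear map $\mathbb R^p\times\mathbb R^q\to\mathbb R^k$ without zero divisors exists.

| | boxes, all laws | boxes, laws with a density | orthants, square-integrable laws |
|---|---|---|---|
| $n\ge2$ real variables | $\min(n-1,3)$ | $1$ | between $n-1$ and $\binom n2$; exactly $3$ if $n=3$ |
| two vectors in $\mathbb R^p,\mathbb R^q$ | $p\#q$ | $1$ | $pq$ |

Thus two of the extensions made in [8], to arbitrary laws and to orthants, each have a cost that is invisible when the whole matrix is used. For vectors, the closest earlier result is the criterion in [4], which tests every pair of linear projections and conditions on the values of those projections.

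Some of our tools are classical. Writing a covariance through an independent copy is the device behind Hoeffding's identity, see [6]. In [4] the resulting integral is differentiated in the endpoints of the box, and Lemma 1(1) is a density-free form of that step. Conditioning two copies on their unordered pairs of coordinates is akin to the foldings of [9]. Lemma 2 is a version of the double Markov property from information theory [2]. The number three has a parallel in real algebraic geometry: a regular intersection of two real projective quadrics has a bounded number of components, whereas one of three quadrics can have arbitrarily many [3].

Section 2 fixes the notation, and Section 3 contains four lemmas. Section 4 proves the results in the table. Section 5 gives examples and a local version for laws with connected support.

## 2 Preliminaries

Fix positive integers $d_1,\dots,d_n$ with sum $N$. A point $x\in\mathbb R^N$ has *blocks* $x_i\in\mathbb R^{d_i}$ and real *coordinates* $x^1,\dots,x^N$. We study the mutual independence of the blocks of a random vector $X=(X_1,\dots,X_n)$ with law $\mu$. The *scalar case* is $d_1=\dots=d_n=1$.

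A *box* is a product of $N$ nondegenerate compact intervals. An *orthant* is a product of $N$ intervals of the form $[t,\infty)$. If $\mu(D)>0$, the subscript $D$ denotes conditioning on $\{X\in D\}$.

A *system of $k$ equations* is a map $\Phi\colon\mathbb R^N\to\mathbb R^k$ of the form
$$
\Phi(x)=\sum v_{ab}\,x^ax^b,\qquad v_{ab}\in\mathbb R^k,
$$
where the sum runs over unordered pairs $\{a,b\}$ of coordinates from different blocks. We say that $X$ (or $\mu$) *satisfies $\Phi$ on boxes* if
$$
\sum v_{ab}\operatorname{cov}_D(X^a,X^b)=0 \tag{2}
$$
for every box $D$ with $\mu(D)>0$. A vector with independent blocks satisfies every system. Independence implies no other homogeneous linear equations in the covariance matrix, because the covariance matrix of each block is unrestricted.

The system *determines independence on boxes* if every $X$ that satisfies it has independent blocks. The definitions for orthants are the same, with $X$ assumed square-integrable. We call $\Phi$ *nonsingular* if $\Phi(x)\ne0$ whenever $x$ has at least two nonzero blocks.

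For a bounded Borel set $D$, put
$$
\Phi[\mu,D]=\iint_{D\times D}\Phi(x-x')\,\mu(dx)\mu(dx')
=2\sum v_{ab}\Big(\mu(D)\int_Dx^ax^b\,d\mu-\int_Dx^a\,d\mu\int_Dx^b\,d\mu\Big). \tag{3}
$$
Then $\mu$ satisfies $\Phi$ on boxes if and only if $\Phi[\mu,B]=0$ for all boxes $B$. By dominated convergence this extends to boxes with degenerate sides. Hence the property passes to the conditional laws $\mu(\,\cdot\,|[-c,c]^N)$. These converge to $\mu$ in total variation as $c\to\infty$, and they have densities if $\mu$ does. So, when deducing independence from equations on boxes, *we may assume that $X$ is bounded*.

Throughout, $X'$ is an independent copy of $X$, and $W'=w(X')$ whenever $W=w(X)$. We denote by $\mathcal G$ the $\sigma$-algebra generated by the null sets, the coordinatewise minimum $X\wedge X'$ and the coordinatewise maximum $X\vee X'$.

The following result is used only for the upper bounds on orthants.

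**Theorem A** ([8]). *Square-integrable real random variables $X_1,\dots,X_n$ are mutually independent if $\operatorname{cov}_D(X_i,X_j)=0$ for all $i\ne j$ and all orthants $D$ of positive probability.*

## 3 Auxiliary results

**Lemma 1.** *Let $X$ be bounded and satisfy a system $\Phi$ on boxes. Then:*

1. *$E[\Phi(X-X')\,|\,\mathcal G]=0$;*
2. *for each $a$ and $\mathbb P_{X^a}$-almost every $\tau$, the conditional law $\mu_\tau$ of $X$ given $X^a=\tau$ satisfies $\Phi$ on boxes.*

*Proof.* **1.** Consider the events $\{X\wedge X'\ge l,\ X\vee X'\le u\}$ with $l,u\in\mathbb R^N$. Each is either empty or equal to $\{X\in B,\,X'\in B\}$ for a possibly degenerate box $B$. So $\Phi(X-X')$ integrates to zero over it. These events form a $\pi$-system that contains the sure event and generates $\mathcal G$ up to null sets, which proves the claim.

**2.** If $D$ is a product of $N$ bounded Borel subsets of $\mathbb R$, then
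$$\{X\in D,\ X'\in D\}=\{X\wedge X'\in D,\ X\vee X'\in D\}\in\mathcal G,$$
and so $\Phi[\mu,D]=0$.

Let $J_m(\tau)$ be the half-open dyadic interval of length $2^{-m}$ containing $\tau$. Let $\mu_{m,\tau}$ be the law of $X$ given $X^a\in J_m(\tau)$, which is defined for almost every $\tau$. By the above, $\Phi[\mu_{m,\tau},B]=0$ for every box $B$.

By martingale convergence, for almost every $\tau$ we have $\int_Bh\,d\mu_{m,\tau}\to\int_Bh\,d\mu_\tau$ simultaneously for all boxes $B$ with rational endpoints and all monomials $h$ of degree at most two. Formula (3) gives $\Phi[\mu_\tau,B]=0$ for these boxes. Every box is a decreasing intersection of rational ones, so the equality holds for all boxes. ∎

The next lemma describes the dependence that can remain when every single coordinate makes two vectors conditionally independent.

**Lemma 2.** *Let $X=(Y,Z)$, and suppose that $Y$ and $Z$ are conditionally independent given $X^a$, for each $a=1,\dots,N$. Then there are bounded real random variables $U=u(Y)$ and $V=v(Z)$ such that:*

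1. *$E[g(Z)|Y]=E[g(Z)|U]$ and $E[f(Y)|Z]=E[f(Y)|V]$ for all bounded Borel $f,g$;*
2. *almost surely, $U$ is a Borel function of any single coordinate of $Y$, and $V$ is a Borel function of any single coordinate of $Z$.*

*Moreover, if $U$ and $V$ are independent, then so are $Y$ and $Z$.*

*Proof.* The probability measures on a Euclidean space form an uncountable Polish space, which is Borel isomorphic to $[0,1]$. Let $U$ be the image of the regular conditional law $\mathbb P[Z\in\cdot\,|Y]$ under such an isomorphism. The first equality in (1) is then immediate. If $X^a$ is a coordinate of $Y$, conditional independence gives $\mathbb P[Z\in\cdot\,|Y]=\mathbb P[Z\in\cdot\,|X^a]$ almost surely. This proves (2) for $U$. The variable $V$ is defined symmetrically.

Suppose that $U$ and $V$ are independent. Then $E[g(V)|Y]=E[g(V)|U]=E[g(V)]$ for bounded Borel $g$, so $V$ is independent of $Y$. Hence $E[f(Y)|Z]=E[f(Y)|V]=E[f(Y)]$ for bounded Borel $f$. ∎

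The $\sigma$-algebra $\mathcal G$ forgets which value of each coordinate came from which copy. A variable that can be read from several coordinates lets us match their values again.

**Lemma 3.** *Let $W=w(X)$ be real, with $W=h(X^a)$ almost surely for a Borel function $h$. Put $s=\operatorname{sgn}(W-W')\in\{-1,0,1\}$. Then $s\,(f(X^a)-f(X'^a))$ is $\mathcal G$-measurable for every Borel $f$. Moreover, $X^a\neq X'^a$ almost surely on $\{s\ne0\}$.*

*Proof.* The function $(\xi,\xi')\mapsto\operatorname{sgn}(h(\xi)-h(\xi'))\,(f(\xi)-f(\xi'))$ is symmetric. It therefore depends only on $\min(\xi,\xi')$ and $\max(\xi,\xi')$. The last assertion is clear. ∎

The final lemma is algebraic.

**Lemma 4.** *Consider the scalar case with $n\ge2$.*

1. *For distinct reals $t_1,\dots,t_n$, the following system is nonsingular:*
$$
\Psi(x)=\sum_{i<j}(1,\ t_i+t_j,\ t_it_j)\,x_ix_j .
$$
2. *The least number of equations in a nonsingular system is $\min(n-1,3)$.*

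*Proof.* **1.** Let $\Psi(x)=0$. For any affine function $\ell(t)=\alpha_0+\alpha_1t$ we have
$$
\Big(\sum_i\ell(t_i)x_i\Big)^2-\sum_i\ell(t_i)^2x_i^2
=2\big(\alpha_0^2\Psi_1(x)+\alpha_0\alpha_1\Psi_2(x)+\alpha_1^2\Psi_3(x)\big)=0 .
$$
Choose $(\alpha_0,\alpha_1)\ne(0,0)$ solving the single linear equation $\sum\ell(t_i)x_i=0$. Then $\ell(t_i)x_i=0$ for every $i$. Since $\ell$ has at most one zero, at most one $x_i$ is nonzero.

**2.** The system $x_1x_2$ is nonsingular for $n=2$, and $(x_1x_2,\ (x_1+x_2)x_3)$ is nonsingular for $n=3$. Together with part 1 this gives the upper bound.

Suppose now that $\Phi$ is nonsingular, with $k\le2$ and $k<n-1$. Every $v_{ij}=\Phi(e_i+e_j)$ is nonzero. Lowering $k$ if necessary, we may assume that these vectors span $\mathbb R^k$.

Fix $i$ and restrict $\Phi$ to the affine hyperplane $\{x_i=1\}$. The restriction vanishes at $e_i$, where its partial derivatives are the vectors $v_{ij}$, $j\ne i$. If they spanned $\mathbb R^k$, the implicit function theorem would give a manifold of zeros of dimension $n-1-k>0$. This is impossible, as nonsingularity makes $e_i$ the only zero in the hyperplane.

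Hence $k=2$, and for each $i$ the vectors $v_{ij}$, $j\neq i$, span a line $L_i$. Since $0\ne v_{ij}\in L_i\cap L_j$, all these lines coincide. So the $v_{ij}$ do not span $\mathbb R^2$, a contradiction. ∎

## 4 Main results

We first identify all the systems that determine independence on boxes.

**Theorem 5.** *For any block dimensions and any system $\Phi$, the following conditions are equivalent:*

1. *$\Phi$ determines independence on boxes;*
2. *$\Phi$ determines independence on boxes among laws supported on two points;*
3. *$\Phi$ is nonsingular.*

*Proof.* Clearly $1\Rightarrow2$. For $2\Rightarrow3$, suppose that $\Phi(x)=0$ and that $x$ has two nonzero blocks. Let $X=\xi x$, with $\xi$ uniform on $\{0,1\}$. The blocks of $X$ are dependent, yet the left side of (2) equals $\Phi(x)\operatorname{var}_D\xi=0$ for every $D$ of positive probability.

We prove $3\Rightarrow1$ by induction on $N$, for all block dimensions at once. With a single block there is nothing to prove, and this covers $N=1$. Let $n\ge2$, and let $X$ be bounded and satisfy $\Phi$ on boxes.

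**Step 1. Conditioning on one coordinate.** Fix $a$. Under $\mu_\tau$ the coordinate $X^a$ is constant. By Lemma 1(2), for almost every $\tau$ the other $N-1$ coordinates satisfy on boxes the restriction of $\Phi$ to $\{x^a=0\}$. This restriction is a nonsingular system, once we discard a block that has become empty. By the induction hypothesis,
$$
X_1,\dots,X_n\text{ are conditionally independent given }X^a,\quad\text{for every }a. \tag{4}
$$

**Step 2. Reduction to one unknown sign.** Put $Y=X_1$ and $Z=(X_2,\dots,X_n)$. By (4), Lemma 2 provides variables $U$ and $V$. Define
$$
s=\operatorname{sgn}(U-U'),\qquad r=\operatorname{sgn}(V-V'),\qquad
\eta=s\,(Y-Y'),\qquad\zeta=r\,(Z-Z').
$$
Apply Lemma 3 to each coordinate. It shows that $\eta$ and $\zeta$ are $\mathcal G$-measurable, and that the event
$$A=\{\eta\ne0,\ \zeta\ne0\}\in\mathcal G$$
equals $\{sr\ne0\}$ almost surely.

No term of $\Phi$ involves two coordinates of the first block. Hence $\Phi(y,z)=\beta(y,z)+Q(z)$, with $\beta$ bilinear and $Q$ homogeneous quadratic. On $A$ we have $X-X'=(s\eta,r\zeta)$, and so
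$$\Phi(X-X')=sr\,\beta(\eta,\zeta)+Q(\zeta).$$
Let $\theta=E[sr\,|\,\mathcal G]$. Lemma 1(1) gives
$$
0=\theta\,\beta(\eta,\zeta)+Q(\zeta)=\Phi(\theta\eta,\zeta)\qquad\text{almost surely on }A. \tag{5}
$$
On $A$ the vector $\zeta$ has a nonzero block, so nonsingularity forces $\theta\eta=0$, and thus $\theta=0$. Outside $A$ we have $sr=0$. Therefore $\theta=0$ almost surely.

**Step 3. Independence.** Let $f,g$ be bounded Borel functions. By Lemma 3, the variables
$$F=s\,(f(U)-f(U'))\qquad\text{and}\qquad G=r\,(g(V)-g(V'))$$
are $\mathcal G$-measurable. Hence
$$
2\operatorname{cov}(f(U),g(V))=E\big[(f(U)-f(U'))(g(V)-g(V'))\big]=E[sr\,FG]=E[\theta FG]=0 .
$$
So $U$ and $V$ are independent. By Lemma 2, $X_1$ is independent of $(X_2,\dots,X_n)$. The same argument shows that each block is independent of the vector of all the others, which is mutual independence. ∎

**Theorem 6.** *Let $n\ge2$, and let $t_1,\dots,t_n$ be distinct reals. Arbitrary real random variables $X_1,\dots,X_n$ are mutually independent if and only if (1) holds on every box of positive probability. The least number of equations in a system that determines their independence on boxes is $\min(n-1,3)$.*

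*Proof.* After expanding $S$ and $T$, the identities (1) become the equations (2) for the system $\Psi$, up to nonzero factors. Both assertions now follow from Theorem 5 and Lemma 4. ∎

The counterexamples behind this lower bound are singular laws. The next theorem shows that some singularity is unavoidable.

**Theorem 7.** *A system $\Phi$ determines independence on boxes among absolutely continuous laws on $\mathbb R^N$ if and only if all its coefficients $v_{ab}$ are nonzero. Thus one equation suffices for these laws. In particular, real random variables with a joint density are mutually independent if and only if*
$$\operatorname{var}_B\sum_iX_i=\sum_i\operatorname{var}_BX_i$$
*on every box of positive probability.*

*Proof.* If $v_{ab}=0$, take the density proportional to $2+x^ax^b$ on $[-1,1]^N$. Its blocks are dependent, while on every box the covariances of all other pairs of distinct coordinates vanish.

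Suppose that all $v_{ab}$ are nonzero. We repeat the induction from Theorem 5. The restriction of $\Phi$ to $\{x^a=0\}$ again has nonzero coefficients, and the remaining coordinates have a density under almost every $\mu_\tau$. So (4) holds, and we define $U,V,s,r,\eta,\zeta,\theta$ as before. Since $\Phi$ is a nonzero polynomial map and $X-X'$ has a density,
$$
\Phi(X-X')\ne0\quad\text{almost surely.} \tag{6}
$$

**Case $n=2$.** Here $Q=0$, so $\beta(\eta,\zeta)=\pm\Phi(X-X')\neq0$ on $A$. The derivation of (5) is unchanged and gives $\theta=0$. Step 3 then applies.

**Case $n\ge3$.** The variable $V$ is almost surely a function of $X_2$, and also a function of $X_3$. By (4), $E[V^2|X^a]=E[V|X^a]^2$ for every $a$. So $V$ is almost surely a function of any single coordinate of $X$.

By Lemma 3, the vector $r(X-X')$ is $\mathcal G$-measurable. Hence so are $r^2=1_{\{r(X-X')\ne0\}}$ and $r^2\Phi(X-X')=\Phi(r(X-X'))$. Lemma 1(1) gives
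$$r^2\Phi(X-X')=r^2E[\Phi(X-X')|\mathcal G]=0.$$
By (6), $r=0$ almost surely, so $V$ is constant. By Lemma 2, $X_1$ is independent of $(X_2,\dots,X_n)$. The same holds for every block. ∎

We turn to the count for vectors with arbitrary laws. The number $p\#q$ is discussed in [7, Chapter 12]. It satisfies $\max(p,q)\le p\#q\le p+q-1$, where the upper bound comes from multiplying polynomials. By the theorem of Bott–Milnor and Kervaire [1, 5], $d\#d=d$ if and only if $d\in\{1,2,4,8\}$.

**Theorem 8.** *Let $n\ge2$ and $d_1\ge\dots\ge d_n$. Let $m$ be the least number of equations in a system that determines independence on boxes. Then*
$$d_1\#d_2\le m\le3(d_1+d_2-1),$$
*and $m=d_1\#d_2$ if $n=2$. In particular, $d$ equations suffice for two vectors in $\mathbb R^d$ exactly when $d\in\{1,2,4,8\}$.*

*Proof.* By Theorem 5 we need only count equations in nonsingular systems. For $n=2$ these are precisely the bilinear maps without zero divisors. For general $n$, restriction to the first two blocks gives the lower bound.

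For the upper bound, identify $x_i$ with a real polynomial of degree less than $d_i$. Take the system formed by
$$\Psi\big(x_1(\tau),\dots,x_n(\tau)\big),\qquad\tau=1,\dots,d_1+d_2-1.$$
Suppose that it vanishes at $x$, and let $i\ne j$. By Lemma 4, the polynomial $x_ix_j$ vanishes at all these points. Its degree is at most $d_1+d_2-2$, so $x_i=0$ or $x_j=0$. ∎

In Theorem A, orthants work as well as boxes. This is no longer true when equations are removed.

**Theorem 9.** *Consider systems that determine independence on orthants among square-integrable laws.*

1. *For two vectors in $\mathbb R^p$ and $\mathbb R^q$, the least number of equations is $pq$.*
2. *For $n\ge2$ real variables, it lies between $n-1$ and $\binom n2$. The lower bound holds even among laws with a smooth positive density on a product of open intervals.*
3. *For three real variables, it is $3$.*

*Proof.* **1a. Lower bound for two vectors.** Write $\Phi(y,z)=\sum v_{ab}y^az^b$, and let $k<pq$. There is a nonzero $p\times q$ matrix $(c_{ab})$ with $\sum c_{ab}v_{ab}=0$. Add a row and a column, both indexed by $0$, so that all row and column sums vanish. Put $e_0=0$, and for small $\delta>0$ define
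$$
\mathbb P[Y=e_a,\ Z=e_b]=\frac1{(p+1)(q+1)}+\delta c_{ab},\qquad0\le a\le p,\quad0\le b\le q.
$$
Both marginals are uniform, and $\operatorname{cov}(Y^a,Z^b)=\delta c_{ab}$ for $a,b\ge1$. So $Y$ and $Z$ are dependent.

An orthant whose thresholds are all nonpositive has probability one, and (2) holds on it by the choice of $(c_{ab})$. On any other orthant of positive probability, $Y$ or $Z$ is constant, and (2) holds trivially.

**1b. Upper bound for two vectors.** Suppose that all $pq$ cross-covariances vanish on orthants. By dominated convergence they also vanish when some thresholds equal $-\infty$. Put
$$F(y,z)=\mathbb P[Y\ge y,Z\ge z],\qquad y\in[-\infty,\infty)^p,\quad z\in[-\infty,\infty)^q .$$
We show that $F(y,z)=\mathbb P[Y\ge y]\,\mathbb P[Z\ge z]$ by induction on the number of finite thresholds.

The claim is trivial if $y$ or $z$ has no finite entry. Otherwise, obtain $\bar y$ and $\bar z$ by replacing finite entries $y^a$ and $z^b$ with $-\infty$. If $F(\bar y,\bar z)=0$, the induction hypothesis and monotonicity show that both sides of the claim vanish. If $F(\bar y,\bar z)>0$, apply Theorem A to the pair $Y^a,Z^b$ conditioned on $\{Y\ge\bar y,Z\ge\bar z\}$. It gives
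$$F(y,z)F(\bar y,\bar z)=F(y,\bar z)F(\bar y,z).$$
The last three factors have the product form by induction, and the claim follows.

**2.** The upper bound is Theorem A. Let $k<n-1$. The vectors $v_{in}$, $i<n$, are linearly dependent, so we may choose reals $c_i$ with
$$
\sum_{i<n}c_iv_{in}=0,\qquad\sum_{i<n}|c_i|=\tfrac18. \tag{7}
$$
We use the Pareto densities $g_\sigma(x)=3\sigma^3(\sigma+x)^{-4}$ on $(0,\infty)$, which have finite second moments. Conditioned on $[t,\infty)$ with $t\ge0$, the density $g_\sigma$ has mean $(3t+\sigma)/2$. So a change of $\sigma$ shifts all these means by the same amount.

On $(0,\infty)^{n-1}\times(0,1)$ define
$$
H(x,u)=(1-u)\prod_{i<n}g_{1+c_iu}(x_i),\qquad f(x,u)=-\partial_uH(x,u).
$$
For $\sigma\ge7/8$ we have
$$|\partial_\sigma\log g_\sigma(x)|=\Big|\frac3\sigma-\frac4{\sigma+x}\Big|\le\frac{24}7 .$$
With (7), this gives $f\ge\frac47\prod_{i<n} g_{1+c_iu}(x_i)>0$. Since $\int_u^1f(x,w)\,dw=H(x,u)$, the function $f$ is a smooth positive probability density.

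Let $X$ have this density. For $0\le u<1$, conditionally on $X_n\ge u$, the variables $X_i$, $i<n$, are independent with densities $g_{1+c_iu}$. Taking $u=0$ shows that $X$ is square-integrable. These conditional laws vary with $u$, so $X_1,\dots,X_n$ are dependent.

Let $D$ be an orthant of positive probability, with thresholds $(\tau_1,\dots,\tau_{n-1},u)$. We may assume that $\tau_i\ge0$ and $0\le u<1$. Then $\operatorname{cov}_D(X_i,X_j)=0$ for $i<j<n$. For $i<n$ and $u\le w<1$, the formula for the conditional means gives
$$
\operatorname{cov}_D\big(X_i,1_{\{X_n\ge w\}}\big)
=\mathbb P_D[X_n\ge w]\,\big(E_D[X_i|X_n\ge w]-E_D[X_i]\big)
=\mathbb P_D[X_n\ge w]\,\frac{c_i(w-u)}2 .
$$
Integrating over $w\in[u,1)$, we obtain
$$\operatorname{cov}_D(X_i,X_n)=\tfrac14\,c_i\,E_D[(X_n-u)^2].$$
By (7), equation (2) holds on $D$.

**3.** Let $n=3$ and $k\le2$. There is a nontrivial relation
$$c_{12}v_{12}+c_{13}v_{13}+c_{23}v_{23}=0.$$
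If some $c_{ij}$ vanishes, relabelling and rescaling give (7), and the construction in part 2 applies. Otherwise $x=(c_{12}c_{13},\ c_{12}c_{23},\ c_{13}c_{23})$ has no zero coordinate, and
$$\Phi(x)=c_{12}c_{13}c_{23}\sum c_{ij}v_{ij}=0.$$
The two-point law from the proof of Theorem 5 is then a counterexample. Three equations suffice by Theorem A. ∎

## 5 Discussion and examples

**Example 1** (Bienaymé's formula alone). Let $\xi$ be standard normal and $X=(2\xi,2\xi,-\xi)$. Since $3^2=2^2+2^2+1^2$, the variance of the sum equals the sum of the variances on every conditioning set. Thus the joint density in Theorem 7 cannot be replaced by marginal densities.

**Example 2** (Complex variables). The map $(y,z)\mapsto y\bar z$ on $\mathbb C\times\mathbb C$ is nonsingular. By Theorem 5, complex random variables $Y,Z$ are independent if and only if $E_B[Y\bar Z]=E_B[Y]\,E_B[\bar Z]$ on every box $B\subset\mathbb R^4$ of positive probability. The analogous statements hold for quaternions and octonions. By Theorem 9, all three fail on orthants.

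**Remark** (Plain uncorrelation conditions). In the scalar case, one may allow only equations $\operatorname{cov}_B(\ell_j(X),\ell_j'(X))=0$, $j=1,\dots,k$, where the linear forms $\ell_j,\ell_j'$ involve disjoint sets of variables.

For arbitrary laws, exactly $n-1$ such equations are needed. Indeed, the system $(x_1+\dots+x_{j-1})x_j$, $j=2,\dots,n$, is nonsingular, as one sees by taking $j$ to be the second index with $x_j\neq0$. If $k\le n-2$, the common kernel of the $\ell_j$ contains a plane, and hence a vector with two nonzero coordinates.

For laws with a density, exactly $\lceil\log_2n\rceil$ are needed. By Theorem 7, each pair of indices must be split between some $\ell_j$ and $\ell_j'$. This forces $2^k\ge n$, and splitting by binary digits attains the bound.

We now turn to local conditions. The next theorem extends the local theorem of [8] to any nonsingular system, and it weakens the assumption on the support from a product of intervals to a connected set. The examples in [8] show that some assumption on the support is necessary.

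**Theorem 10.** *Let $\Phi$ be nonsingular, let the support of $\mu$ be connected, and let $\varepsilon>0$. If (2) holds on all boxes of positive probability with sides at most $\varepsilon$, then the blocks of $X$ are independent.*

*Proof.* The law of $X$ conditioned on such a box satisfies $\Phi$ on all boxes. By Theorem 5, it has independent blocks.

Put $Y=X_1$ and $Z=(X_2,\dots,X_n)$. Partition their spaces into half-open dyadic cubes of side $\delta\le\varepsilon/2$, and write $w(K,L)=\mathbb P[Y\in K,Z\in L]$. Call two cubes adjacent if their closures meet. If $K,K'$ are adjacent and $L,L'$ are adjacent, then $(K\cup K')\times(L\cup L')$ lies in a box with sides at most $\varepsilon$. Therefore
$$
w(K,L)\,w(K',L')=w(K,L')\,w(K',L). \tag{8}
$$

We extend (8) to all cubes. The closures of the cells $K\times L$ of positive mass form a locally finite closed cover of the connected support, and each of them meets the support. So any two such cells are joined by a chain $K_0\times L_0,\dots,K_l\times L_l$ of successively adjacent cells of positive mass.

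By (8), the numbers $w_{ij}=w(K_i,L_j)$ satisfy
$$w_{ij}\,w_{i+1,j+1}=w_{i,j+1}\,w_{i+1,j},\qquad0\le i,j<l .$$
The diagonal entries are positive, so all entries are positive by induction on $|i-j|$. Multiplying these relations and cancelling gives $w_{00}w_{ll}=w_{0l}w_{l0}$.

Thus (8) holds whenever its left side is positive. By symmetry it holds whenever its right side is positive, and hence always. Summing over $K'$ and $L'$ yields $w(K,L)=\mathbb P[Y\in K]\,\mathbb P[Z\in L]$. Since $\delta$ can be arbitrarily small, $Y$ and $Z$ are independent. The same argument applies to each block. ∎

All these results concern exact identities, and we make no claim about the power of tests based on them. One entry of the table remains open: for $n\ge4$ real variables and orthants, we have only placed the least number of equations between $n-1$ and $\binom n2$.
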